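\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Feasible Set Privacy from a Single Table Lookup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents want the optimal points of a public function on the intersection of their private feasible sets. Meel and Ulukus gave an information theoretic scheme for this task and determined its download cost by analyzing an adaptive search built from two protocols. We give a simpler proof of their theorem that needs no search. The server encodes, for every possible input of the client, the solution set as a prefix-free word, and the client looks up its own word with one query to each database. Privacy follows from two bijections, and the cost follows from counting the cells of an array. The lookup uses long queries, which the download cost does not count. We show that the same array also gives the cost of the original scheme with its short queries.
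\end{abstract}

\section{Introduction}

Agents who optimize a common objective often have constraints that they do not want to disclose. For example, two people may want the best rated movies that both are willing to watch, without exchanging their lists. Problems of this kind have been studied under computational assumptions \cite{MWI,BXR}. Private set intersection (PSI) with replicated databases \cite{WBU} needs no such assumptions, but it discloses every common point, optimal or not.

Meel and Ulukus \cite{MU} showed how a client can learn only the optimal points. Their client goes through its own points in groups of equal objective value, best first. One protocol, CarPSI, counts the points of a group that the server holds. At the first positive count a second protocol, FindPSI, identifies them. Both work in blocks of $N_2-1$ values, where $N_2$ is the number of databases, and the second must complete a block begun by the first. The description and the cost calculation therefore split into cases according to remainders modulo $N_2-1$. The extended version \cite[Sec.~4]{MU2} argues in the same way, and we know of no other proof.

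Our starting point is that the values found by this search spell a prefix-free word, and that the server can write this word down unaided for each possible input of the client. It remains to fetch one entry of a table and to stop reading when the word ends. This removes both protocols, the hand-over between them, the remainder cases, and the dependence of queries on earlier answers.

The tools are classical. Secure evaluation of a function by oblivious table lookup is a standard idea; see, e.g., \cite{NN}. Our masking is that of the symmetric private information retrieval (SPIR) scheme of Sun and Jafar \cite{SJ}, which builds on \cite{CGKS,GIKM}, and the ceiling in the cost appears for messages of fixed length in \cite[Thm.~3]{SJ}. What we add is the reduction of the theorem of \cite{MU} to one such lookup. The proofs below are self-contained.

\section{System Model}

We use the model of \cite{MU}, with the alphabet identified with $[K]$. The client $E_1$ and the server $E_2$ hold sets $\cP_1,\cP_2\subseteq[K]$ of public sizes $P_1,P_2$, with $\cP_1\cap\cP_2\neq\emptyset$. The objective $f$ is public, and $\cP^*$ is the set of its optimal points in $\cP_1\cap\cP_2$. We call $(\cP_1,\cP_2,f)$ the \emph{inputs} and allow them any joint distribution.

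The incidence vector $X_2\in\{0,1\}^K$ of $\cP_2$ is stored in each of $N_2\geq2$ non-colluding databases. Symbols belong to a prime field $\F_q$ fixed in advance. The databases share a uniform vector $S\in\F_q^m$, independent of the inputs and unknown to the client, where $m=\lceil P_1/(N_2-1)\rceil$.

Without knowing $\cP_2$, the client sends a query $Q_n$ to database $n$. The database generates an answer $A_n$ as a function of $(Q_n,\cP_2,S)$. With $V=(Q_{1:N_2},A_{1:N_2})$, the requirements are, for all $n\in[N_2]$,
\begin{align}
&\text{[reliability]} && H(\cP^*|V,\cP_1,f)=0,\label{rel}\\
&\text{[$E_1$ privacy]} && I(\cP_1;Q_n,A_n,S|\cP_2,f)=0,\label{p1}\\
&\text{[$E_2$ privacy]} && I(\cP_2;V|\cP_1,f)=I(\cP_2;\cP^*|\cP_1,f).\label{p2}
\end{align}
As in \cite{MU}, the download cost $D$ counts the symbols that the client downloads up to the moment it finds $\cP^*$. It is a function of the inputs.

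\section{Main Results}

Split $\cP_1$ into the classes on which $f$ is constant, and list them from best to worst. We call this list $\cJ=(\cJ_1,\ldots,\cJ_L)$ the client's \emph{ranking}. Let $X_{\cJ_r}$ be the incidence vector of $\cJ_r$, and put
\begin{align}
\alpha_r=|\cJ_r|,\qquad M_r=|\cJ_r\cap\cP_2|=X_{\cJ_r}^TX_2.
\end{align}
Let $R$ be the least $r$ with $M_r>0$, so that $\cP^*=\cJ_R\cap\cP_2$. The following is the main theorem of \cite{MU} (Theorem~2 there). As in that paper, it gives the exact cost of an achievable scheme and makes no claim of optimality.

\begin{theorem}\label{main}
Let $q>\max_r\alpha_r$. There is a scheme satisfying \eqref{rel}--\eqref{p2} whose download cost is
\begin{align}\label{cost}
D=\begin{cases}
\big\lceil\frac{(R+\alpha_R-1)N_2}{N_2-1}\big\rceil, & \text{if } M_R<\alpha_R,\\[3pt]
\big\lceil\frac{RN_2}{N_2-1}\big\rceil, & \text{if } M_R=\alpha_R.
\end{cases}
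\end{align}
\end{theorem}

\begin{remark}\label{ternary}
The field need not grow with the classes: Theorem~\ref{main} holds with $q=3$ for all inputs.
\end{remark}

Our scheme sends each database one query, of at most $N_2(2K)^{P_1}$ symbols. Theorem~\ref{main} does not concern the upload, but \cite[Thm.~1]{MU2} records that the original search uploads only $KD$ symbols. Our argument covers that scheme as well.

\begin{theorem}\label{seq}
Let $q>\max_r\alpha_r$. The sequential search of \cite{MU} has download cost \eqref{cost} and upload cost $KD$, and it satisfies \eqref{rel} and \eqref{p2}. Given the inputs and $S$, the queries received by any one database are independent and uniform, so only their number can depend on $\cP_1$.
\end{theorem}

\begin{remark}\label{stop}
Condition \eqref{p1} concerns the query and the generated answer. A database that also observes how many of its symbols are downloaded sees the same number in our scheme as in that of \cite{MU}, and learns nothing else. In general, no scheme with cost \eqref{cost} can make this number independent of $\cP_1$ given $(\cP_2,f)$ at every database.
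\end{remark}

\section{Motivating Example}

Take the movie example of \cite{MU}, with
\begin{align}
\cP_1=\{\mathsf{A,C,D,G}\},\qquad \cP_2=\{\mathsf{B,C,D,G,H}\},
\end{align}
and ranking $(\{\mathsf{A,C,G}\},\{\mathsf{D}\})$. The word $(2,0,1)$ describes the solution: two movies of the first class are common, $\mathsf A$ is not one of them, and $\mathsf C$ is. Hence $\cP^*=\{\mathsf{C,G}\}$.

Let $N_2=3$ and $q=5$, so that $m=2$. We write the word row by row into a $2\times3$ array, skipping the first column, and put zeros in the other cells. The lookup makes column $n$ the answer of database $n$, with a uniform mask $U_k$ added throughout row $k$, as in Table~\ref{tab}. The first column supplies the masks. Reading row by row, the client has the word after $5$ symbols, in agreement with \eqref{cost}.

\begin{table}[h]
\centering
\caption{Answers carrying the word $(2,0,1)$.}\label{tab}
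\begin{tabular}{|c|c|c|c|}
\hline
row & DB 1 & DB 2 & DB 3\\
\hline
1 & $U_1$ & $U_1+2$ & $U_1+0$\\
\hline
2 & $U_2$ & $U_2+1$ & $U_2$ (not read)\\
\hline
\end{tabular}
\end{table}

\section{Achievable Scheme}

\subsubsection{The Word}
Let $x_1,\ldots,x_{\alpha_R}$ be the entries of $X_2$ on $\cJ_R$, in order of index. Define a word over $\F_q$, beginning with $R-1$ zeros, by
\begin{align}\label{word}
w=\begin{cases}
(0,\ldots,0,M_R,x_1,\ldots,x_{\alpha_R-1}), & \text{if } M_R<\alpha_R,\\
(0,\ldots,0,M_R), & \text{if } M_R=\alpha_R.
\end{cases}
\end{align}
Its length $t$ is $R+\alpha_R-1$ or $R$, respectively.

Given $\cJ$, the set $\cP^*$ determines $w$, since $\cJ_R$ is the class containing $\cP^*$. Conversely, someone who knows $\cJ$ and reads $w$ from the left recognizes its end and recovers $\cP^*$. Indeed, $0<M_R<q$, so the first nonzero letter gives $R$ and $M_R$, and hence $t$. If $M_R=\alpha_R$, then $\cP^*=\cJ_R$. Otherwise, the one missing bit is $M_R$ minus the sum of the listed bits.

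The classes are non-empty, so $t\leq\alpha_1+\cdots+\alpha_R\leq P_1\leq m(N_2-1)$. We can therefore write $w$ row by row into columns $2,\ldots,N_2$ of an $m\times N_2$ array. Fill all other cells with zeros and call the array $B_{\cJ}$.

\subsubsection{The Lookup}
Let $\cJ'$ range over all possible rankings, that is, all lists of disjoint non-empty subsets of $[K]$ of total size $P_1$. Each database forms $B_{\cJ'}$ by the rule above, with entries reduced modulo $q$, taking $B_{\cJ'}=0$ if no class meets $\cP_2$. It places these arrays side by side, in a fixed order, in one matrix $W$. This matrix depends only on $\cP_2$, and its columns are indexed by the pairs $(\cJ',n)$. Let $e_{\cJ',n}$ be the corresponding unit vectors.

The client draws a uniform vector $h$ over $\F_q$ with the same index set, independent of the inputs and $S$. The queries and answers are
\begin{align}
Q_n=h+e_{\cJ,n},\qquad A_n=WQ_n+S.
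\end{align}
With $U=Wh+S$, the $k$th symbol of answer $n$ is
\begin{align}\label{key}
A_n(k)=U_k+B_{\cJ}(k,n).
\end{align}
The client downloads these symbols row by row and stops at the last letter of $w$.

\subsubsection{Correctness and Privacy}
The first column of $B_{\cJ}$ is zero, so $A_n(k)-A_1(k)=B_{\cJ}(k,n)$. The client thus reads $w$ letter by letter and recovers $\cP^*$, which is \eqref{rel}.

For fixed inputs, the two maps
\begin{align}\label{bij}
(h,S)\mapsto(Q_n,S),\qquad (h,S)\mapsto(h,U)
\end{align}
are bijections. Hence each of the pairs $(Q_n,S)$ and $(h,U)$ is uniform and independent of the inputs. The first pair gives \eqref{p1}, because $A_n$ is a function of $(Q_n,S,\cP_2)$.

Given $(\cP_1,f)$, the triple $(\cP^*,h,U)$ determines $V$ by \eqref{key}, and $V$ determines $\cP^*$. By data processing and the independence of the second pair,
\begin{align}
I(\cP_2;\cP^*|\cP_1,f)&\leq I(\cP_2;V|\cP_1,f)\nonumber\\
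&\leq I(\cP_2;\cP^*,h,U|\cP_1,f)\nonumber\\
&=I(\cP_2;\cP^*|\cP_1,f).\label{sand}
\end{align}
This is \eqref{p2}.

\subsubsection{Proof of Theorem~\ref{main}}
Only the cost remains. The client downloads the $t$ cells holding $w$, together with the first cell of each row that $w$ occupies. Therefore
\begin{align}\label{count}
D=t+\bigg\lceil\frac{t}{N_2-1}\bigg\rceil=\bigg\lceil\frac{tN_2}{N_2-1}\bigg\rceil,
\end{align}
which is \eqref{cost}. This completes the proof of the main theorem.

\begin{remark}
Both theorems are stated without the shortcut of \cite[Remark~4]{MU}, which skips the last test when $R=L$ and $\alpha_L=1$. Here the shortcut amounts to deleting the last letter of $w$, which the preceding $L-1$ zeros already determine. Then \eqref{count} holds with $t=L-1$.
\end{remark}

\subsubsection{Proof of Theorem~\ref{seq}}
Write $B_{\cJ}(k,n)=v_{k,n}^TX_2$. Here $v_{k,n}$ is $X_{\cJ_r}$ if the cell holds the $r$th letter with $r\leq R$, the $j$th unit vector if it holds a later letter $X_2(j)$, and $0$ if it holds no letter. On reaching a cell, the client knows $v_{k,n}$ from the earlier letters.

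Let $h=(h_1,\ldots,h_m)$ consist of independent uniform vectors in $\F_q^K$. Row by row until $w$ ends, the client sends $h_k+v_{k,n}$ to database $n$ and receives $(h_k+v_{k,n})^TX_2+S_k$. These are the messages of CarPSI and FindPSI in \cite{MU}. The replies satisfy \eqref{key} with $U_k=h_k^TX_2+S_k$. So \eqref{rel} and \eqref{count} hold as before, with $K$ symbols uploaded for each one downloaded.

Fixing the inputs fixes $t$ and all $v_{k,n}$. The maps \eqref{bij}, with $(h_k+v_{k,n})_{k\in[m]}$ in place of $Q_n$, are then still bijections. Database $n$ receives an initial segment of this uniform sequence, of a length determined by $t$, which proves the claim about its queries. Finally, given $(\cP_1,f)$, the set $\cP^*$ determines $t$ and all $v_{k,n}$. Thus $(\cP^*,h,U)$ again determines $V$, and \eqref{sand} gives \eqref{p2}.

\subsubsection{Proof of Remark~\ref{ternary}}
Keep the $R-1$ leading zeros in \eqref{word}. Follow them by the single letter $1$ if $M_R=\alpha_R$, and otherwise by
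\begin{align}
(-1,\;x_2-x_1,\;\ldots,\;x_{\alpha_R}-x_1).
\end{align}
The length is unchanged, and over $\F_3$ the first nonzero letter still gives $R$ and $t$. In the second case the bits are not all equal, so some difference is nonzero. It is $1$ if $x_1=0$ and $-1$ if $x_1=1$, so all the bits can be recovered. The proof of Theorem~\ref{main} now applies to this word.

\subsubsection{Proof of Remark~\ref{stop}}
The two schemes download the same cells. The number taken from database $n$ is a function of the inputs, so $(Q_n,S)$ stays independent of the inputs when this number is given.

For the last claim, let $p=2N_2$, $K=2p$, $f(x)=x$ with smaller values better, and $\cP_2=\{p,\ldots,2p\}$. If $\cP_1=\{p+1,\ldots,2p\}$, then \eqref{cost} gives $D=2$, so no database sends three symbols. If $\cP_1=[p]$, then $R=p$ and $D>2N_2$, so some database does. That database distinguishes the two sets.

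\section{Conclusion}

We derived the download cost of Meel and Ulukus as the cost of reading one prefix-free word from a private table. The two cases of their formula are the two possible lengths of the word, and the ceiling accounts for one mask per row. The lookup needs no adaptive queries and works over $\F_3$. The original search produces the same array with short queries, so its cost follows from the same count.

\end{document}
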